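\documentclass{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact spectrum and entanglement fluctuations for the Jacobi process of a Haar brickwork circuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Jacobi process associated with a single projection when the unitary Brownian motion is replaced by $U_n\Sigma U_n^{T}$ or $U_n\Sigma U_n^{\star}$. Here $U_n$ is a one-dimensional brickwork circuit made of $n$ layers of independent Haar unitary or orthogonal gates, and $\Sigma$ is a periodic initial condition in one of five symmetry classes. The spectrum determines the entanglement of a half-line in three standard models: linear optics with equally squeezed inputs, free fermions started from the N\'eel state, and matchgate circuits started from the vacuum. We find its law at every depth. In the first model, it is the exponential of a Laguerre orthogonal ensemble. We then prove that the entanglement entropy is $C\sqrt n$ plus an asymptotically Gaussian variable of order one, where $C$ and the variance are explicit. This holds for the von Neumann entropy and the R\'enyi entropies of any finite positive order in the first two models, and for the R\'enyi entropies of integer order at least two in the third. It remains true on finite chains whose ends are at distance $\gg\sqrt{n\log n}$ from the cut. In this range, it answers a question of Shou, Iosue, Wang, Galitski and Gorshkov on passive optical networks.
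\end{abstract}
\maketitle

\section{Introduction}
The free Jacobi process associated with a projection $P$ is $PY_tPY_t^{\star}P$, where $Y$ is a free unitary Brownian motion (\cite{Dem}). Its spectral distribution was found in \cite{DHH} when $P$ has rank $1/2$. Other ranks were studied by Demni and Hamdi through a radial L\"owner flow (\cite{DH}), and Hamdi later treated arbitrary pairs of projections (\cite{Ham}). This spectrum also has a physical meaning: it gives the entanglement of free fermions which hop at random between all pairs of sites (\cite{BPS}). In all these works, the rotation invariance of the increments produces a closed equation for the spectrum.

That invariance is lost when only neighbouring sites are coupled. The basic model is then the brickwork circuit, whose layers consist of independent Haar gates placed alternately on even and odd bonds. For interacting qubits, the entanglement at depth $n$ is predicted to be of order $n$, with fluctuations of order $n^{1/3}$. For free particles, it is expected to grow like $\sqrt n$ (\cite{NRVH}, \cite{SBN}). For a fermionic chain in continuous time, McCulloch (\cite{McC}) related the leading term to the current statistics of the exclusion process, computed in \cite{DG}. The intensity of a single wave in the circuit is described by a solvable random walk in random environment (\cite{BCa}). The work closest to ours is that of Shou, Iosue, Wang, Galitski and Gorshkov (\cite{SIW}) on optical networks with equally squeezed inputs, the setting of Gaussian boson sampling. They prove that the mean R\'enyi-$2$ entropy is of order $\sqrt n$. Their simulations suggest that it has the form $C\sqrt n+\xi$ with $\xi$ of order one, and they ask for a rigorous study of these fluctuations (\cite{SIW}, Section 1.5).

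We show here that this model is exactly solvable, together with the N\'eel quench of free fermions and the Haar matchgate circuit. All three are Jacobi processes associated with the projection onto a half-line, and we treat them within five symmetry classes of Haar circuits. At any depth, the relevant corner of the evolved matrix has a density which is a product of powers of principal minors (Theorem \ref{T1}). In the optical model, the spectrum is $(e^{-\lambda_i})$, where the $\lambda_i$ are the eigenvalues of a real Wishart matrix. Our main result is a central limit theorem, without normalization, for smooth linear statistics of the spectrum (Theorem \ref{T2}). For instance, if $s$ is the squeezing parameter, then the R\'enyi-$2$ entropy of the optical network is
\begin{equation}\label{Opt}
-\frac{\Li_{3/2}(-\sinh^22s)}{2\sqrt\pi}\,\sqrt n-\frac14\log\cosh 2s+\xi_n,\qquad
\xi_n\Longrightarrow\mathcal N\Big(0,\ \frac1{4\pi}\int_0^{\sinh^22s}\Li_{1/2}(-v)^2\frac{dv}{v}\Big),
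\end{equation}
where $\Li$ is the polylogarithm. The theorem covers the entropies of every order $\alpha\in(0,\infty)$ for complex gates, and those of integer order $\alpha\geq2$ for matchgates. It also holds on finite chains whose ends are at distance $\gg\sqrt{n\log n}$ from the cut, that is, up to a logarithmic factor from the saturation depth.

Several of our tools are borrowed. We read the gates as Schur parameters of a contraction (\cite{Con}), and integrate in these coordinates in the spirit of Hua and Neretin (\cite{Ner}). The mirror symmetry which leads to a Laguerre orthogonal ensemble has a counterpart in point-to-line last passage percolation (\cite{BR}, \cite{FW}). The extraction of moments by difference operators and nested contours comes from \cite{BC}, \cite{BG} and \cite{BBC}. The passage from polynomial to smooth statistics uses the polynomial method of \cite{CGTV}, applied to an asymptotic expansion as in \cite{MPV}.

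Section 2 defines the models and lists the classical results we need. Section 3 establishes the exact law. In Section 4, we compute the moments and expand them for large depth. Section 5 contains the central limit theorem and its application to entropies. We end with some remarks on the bottom of the spectrum and on what remains open.

\section{Reminder and notations}
Let $\F$ be $\mathbb R$ or $\mathbb C$, set $\theta:=\frac12\dim_{\mathbb R}\F$, and let $\U_N$ be the orthogonal or unitary group of $\F^N$. Let $\sharp$ be either the transposition or the adjoint $\star$, let $\eta=\pm1$, and put
\[
\mathscr S_N:=\{R\in\F^{N\times N},\ R^\sharp=\eta R\},\qquad d:=\dim_{\mathbb R}\mathscr S_1,\qquad \nu:=\theta-\frac{d+1}{2}.
\]
Then $\dim_{\mathbb R}\mathscr S_N=Nd+\theta N(N-1)$. We consider the following five classes:
\[
\begin{array}{c|ccccc}
&\text{complex sym.}&\text{complex antisym.}&\text{Hermitian}&\text{real sym.}&\text{real antisym.}\\ \hline
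\theta&1&1&1&1/2&1/2\\
d&2&0&1&1&0
\end{array}
\]
Fix an integer $q\geq1$, assumed even in the antisymmetric classes. Fix also $\sigma\in\mathscr S_{2q}\cap\U_{2q}$, assumed traceless in the Hermitian and real symmetric classes.

We work in $\ell^2(\mathbb Z,\F^q)$ and call $\{j,j+1\}$ the bond $j$. For $1\leq t\leq n$, the layer $L_t$ is a direct sum of gates placed on the bonds $j\equiv n-t \pmod 2$. All gates are independent and Haar distributed in $\U_{2q}$. In the real case, one may use $SO(2q)$ instead. Let $\Sigma$ be the direct sum of copies of $\sigma$ over the bonds of $L_1$, let $P$ be the projection onto the sites $j\geq1$, and set
\[
U_n:=L_n\cdots L_1,\qquad V_n:=U_n\Sigma U_n^\sharp,\qquad J_n:=PV_nPV_n^\star P.
\]
Our convention puts a gate of the last layer across the cut. One more layer would commute with $P$ and leave the spectrum unchanged. We shall see that $P-J_n$ has $N:=nq$ nonzero eigenvalues $x_1,\dots,x_N\in(0,1]$. We write
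\[
S_n(f):=\sum_{i=1}^Nf(x_i),\qquad p_k:=\sum_{i=1}^Nx_i^k,
\]
and $e_r$ stands for the $r$-th elementary symmetric function of the $x_i$.

Here are the three models of the introduction. In each of them, the standard formulas for Gaussian states (\cite{Ser}, \cite{Pes}, \cite{BHK}) express the R\'enyi entropy of order $\alpha$ of the half-line as $S_n(f_\alpha)$. The von Neumann entropy is the limit $\alpha\to1$.
\begin{itemize}
\item[(A)] \emph{Linear optics, all modes squeezed by $s$.} The class is complex symmetric, $q=1$, $\Sigma=1$, and
\[
f_\alpha(x)=\frac1{\alpha-1}\log\Big[\Big(\frac{v+1}2\Big)^\alpha-\Big(\frac{v-1}2\Big)^\alpha\Big],\qquad v=\sqrt{1+x\sinh^22s}.
\]
\item[(B)] \emph{Fermions in the N\'eel state.} The class is Hermitian, $q=1$, $\sigma=\mathrm{diag}(1,-1)$, and
\[
f_\alpha(x)=\frac1{1-\alpha}\log\Big[\Big(\frac{1+v}2\Big)^\alpha+\Big(\frac{1-v}2\Big)^\alpha\Big],\qquad v=\sqrt{1-x}.
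\]
\item[(C)] \emph{Matchgates acting on the vacuum.} The class is real antisymmetric, $q=2$, and $\Sigma$ is the rotation by $\pi/2$ at each site. The $x_i$ come in equal pairs, and $f_\alpha$ is half the function in (B).
\end{itemize}

We now recall two classical facts. The first concerns a single Haar gate $g$. A diagonal $q\times q$ block $\gamma$ of $g$, respectively of $g\sigma g^\sharp$, has a density proportional to
\begin{equation}\label{Gate}
\det(1-\gamma\gamma^\star)^{\theta-1},\qquad\text{respectively}\qquad\det(1-\gamma\gamma^\star)^{\nu},
\end{equation}
on the ball $\{\|\gamma\|<1\}$ of $\F^{q\times q}$, respectively of $\mathscr S_q$. These are the usual Jacobi ensembles in matrix form. See \cite{For}, Chapter 3, and \cite{Col} for truncations and projections, \cite{Bee}, formula (2.10), for the first two classes, and \cite{BHK} for the last one.

The second fact concerns spherical functions. If $X$ is a positive definite $N\times N$ matrix, let $\Delta_i(X)$ be its leading principal minor of size $i$, with $\Delta_0=1$. For $u\in\mathbb C^N$, set
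\[
\Delta^u(X):=\prod_{i=1}^N\Big(\frac{\Delta_i(X)}{\Delta_{i-1}(X)}\Big)^{u_i-\theta(N-i)},\qquad
\phi_u(X):=\int_{\U_N}\Delta^u(gXg^\star)\,dg .
\]
Then $\phi_u$ depends only on the eigenvalues $x_i$ of $X$. If the $u_i$ are distinct, it satisfies the Pieri formula
\begin{equation}\label{Pieri}
e_r\,\phi_u=\sum_{|I|=r}\ \prod_{i\in I,\,j\notin I}\frac{u_i-u_j+\theta}{u_i-u_j}\ \phi_{u+1_I}.
\end{equation}
When $(u_i-\theta(N-i))_i$ is a partition, this is the Pieri rule for Jack polynomials normalized at the identity (\cite{Mac}, VI.6 and VII.3). The general case follows from Carlson's theorem (see also \cite{BG}). If $\theta=1$, we also have the Gelfand--Naimark formula (\cite{GN}):
\begin{equation}\label{GN}
\phi_u=\frac{\det(x_j^{u_i})\prod_{j<N}j!}{\prod_{i<j}(u_i-u_j)(x_i-x_j)},\qquad\text{in particular}\qquad
\phi_0=\prod_{i<j}\frac{\log x_i-\log x_j}{x_i-x_j}.
\end{equation}
Below, $c$ and $C$ are positive constants which may depend on $q$ and change from line to line.

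\section{Law of the corner: Schur parameters, exact density and the Laguerre ensemble}
We start by isolating the gates which influence the spectrum. The operator
\[
V_n=L_n\cdots L_2\,(L_1\Sigma L_1^\sharp)\,L_2^\sharp\cdots L_n^\sharp
\]
is a circuit with $2n-1$ layers, which we label by the times $-n<t<n$. The \emph{diamond} is the set of gates whose bond $j$ and time $t$ satisfy $|j|+|t|\leq n-1$. A gate outside the diamond commutes with $P$. If its time is $t\geq0$, all later gates sharing a site with it are outside the diamond. If $t<0$, the same is true of all earlier ones. Hence $V_n=O_+V_\diamond O_-$, where $O_\pm$ commute with $P$ and $V_\diamond$ is the circuit formed by the diamond.

The latter acts on the sites $1-n,\dots,n$, where it is an element of $\mathscr S_{2N}\cap\U_{2N}$. Give the label $a\in\{1,\dots,n\}$ to the right site $n+1-a$ and to the left site $1-a$. Let $R\in\mathscr S_N$ be the right-to-right block of $V_\diamond$ and $A$ its left-to-right block. The nonzero eigenvalues of $P-J_n$ are then those of
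\[
X:=1-RR^\star=AA^\star .
\]

For $1\leq a,b\leq n$, let $g_{ab}$ be the gate on the bond $n+1-a-b$ at time $a-b$. These are exactly the gates of the diamond. Those with $a\geq b$ are independent. If $a>b$, then $g_{ab}$ is Haar distributed and $g_{ba}=g_{ab}^\sharp$, while $g_{aa}$ has the law of $g\sigma g^\sharp$. List the right site of each bond first. By the polar decomposition, almost every gate has a unique expression
\begin{equation}\label{Julia}
g=\begin{pmatrix}\gamma&\rho\\ \rho'&-v'\gamma^\star v\end{pmatrix},\qquad
\rho=(1-\gamma\gamma^\star)^{1/2}v,\quad\rho'=v'(1-\gamma^\star\gamma)^{1/2},\quad \|\gamma\|<1,\quad v,v'\in\U_q .
\end{equation}
For $g_{aa}$, we have $\gamma\in\mathscr S_q$ and $v'=\eta v^\sharp$. Invariance under rotations of the left site shows that $(v,v')$ is independent of $\gamma$. Passing to $SO(2q)$ only restricts the determinants of $v$ and $v'$. Finally, put
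\[
\tau_{ab}:=\det(1-\gamma_{ab}\gamma_{ab}^\star)=|\det\rho_{ab}|^2=|\det\rho'_{ab}|^2=\tau_{ba}.
\]
The next lemma is deterministic, and holds in each class for every $q\geq1$.

\begin{lem}\label{L1}
Fix all the factors $v,v'$. Then $(\gamma_{ab})_{a\geq b}\mapsto R$ is a diffeomorphism from the product of the open unit balls onto the open unit ball of $\mathscr S_N$. Moreover,
\[
\Delta_{kq}(X)=\prod_{a\leq k}\prod_{b\leq n}\tau_{ab},\qquad
|\mathrm{Jacobian}|=\prod_{k=1}^{n-1}\Delta_{kq}(X)^{\theta q}\prod_{a>b}\tau_{ab}^{\,d-\theta}.
\]
\end{lem}
\begin{proof}
The right output of $g_{ab}$ is the left input of $g_{a,b-1}$, and its left output is the right input of $g_{a+1,b}$. The right site $b$ enters the diamond at $g_{1b}$, the left site $a$ enters at $g_{an}$, and the right site $a$ leaves from $g_{a1}$. Thus, along any path, the first index can only increase and the second can only decrease. It follows that $A$ is block lower triangular, with diagonal blocks $\rho_{a1}\cdots\rho_{an}$. This gives the minors of $X$, and shows that $\|R\|<1$.

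A path contributing to the block $R_{ab}$ stays in the rectangle $[1,a]\times[1,b]$, and only one such path visits $(a,b)$. So, for $a\geq b$,
\[
R_{ab}=(\rho_{a1}\cdots\rho_{a,b-1})\,\gamma_{ab}\,(\rho'_{a-1,b}\cdots\rho'_{1b})+R'_{ab},
\]
where the two products and $R'_{ab}$ involve only the $\gamma_{a'b'}$ with $a'\geq b'$ and $a'+b'<a+b$. The map is therefore triangular, injective, and a local diffeomorphism. It is proper because $\det X=\prod_{a,b}\tau_{ab}$. Since the ball is connected, it is onto.

Set $m_{ab}:=\prod_{b'<b}\tau_{ab'}\prod_{a'<a}\tau_{a'b}$. An index $a>b$ contributes $m_{ab}^{\theta q}$ to the Jacobian. For $a=b$, the linear part is $\gamma\mapsto M\gamma M^\sharp$ with $M=\rho_{a1}\cdots\rho_{a,a-1}$. Its contribution is
\[
|\det M|^{2\dim\mathscr S_q/q}=\prod_{b<a}\tau_{ab}^{\,d+\theta(q-1)}.
\]
Now $m_{ab}=m_{ba}$, and counting factors gives $\prod_{a,b}m_{ab}=\prod_{k<n}\Delta_{kq}(X)^2$ and $\prod_am_{aa}=\prod_{a>b}\tau_{ab}^2$. Hence $\prod_{a>b}m_{ab}=\prod_{k<n}\Delta_{kq}(X)\big/\prod_{a>b}\tau_{ab}$, and the formula follows.
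\end{proof}

\begin{teo}\label{T1}
In each of the five classes and for every $n\geq1$, the corner $R$ has a density proportional to
\[
\det(1-RR^\star)^{\nu}\prod_{k=1}^{n-1}\Delta_{kq}(1-RR^\star)^{-\theta q}
\]
on the open unit ball of $\mathscr S_{nq}$.
\end{teo}
\begin{proof}
Condition on the factors $v,v'$. By \eqref{Gate}, the density of the $\gamma_{ab}$ is proportional to $\prod_{a>b}\tau_{ab}^{\theta-1}\prod_a\tau_{aa}^\nu$. Divide it by the Jacobian. Since $(\theta-1)-(d-\theta)=2\nu$, the powers of the $\tau_{ab}$ combine into $(\det X)^\nu$.
\end{proof}

\begin{cor}\label{C1}
In model {\rm(A)}, the numbers $\lambda_i=-\log x_i$ have a joint density proportional to
\[
\prod_{i<j}|\lambda_i-\lambda_j|\prod_{i=1}^ne^{-\lambda_i/2}\quad\text{on }(0,\infty)^n .
\]
That is, they are distributed as the eigenvalues of $GG^T$, where $G$ is a standard real Gaussian $n\times(n+1)$ matrix. In model {\rm(B)}, $x_i=1-r_i^2$, where the eigenvalues $r_i$ of $R$ have a joint density proportional to
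\[
\prod_{i<j}\Big(\frac{r_i-r_j}{r_i+r_j}\,\log\frac{1-r_j^2}{1-r_i^2}\Big)\quad\text{on }(-1,1)^n .
\]
\end{cor}
\begin{proof}
Lebesgue measure on $\mathscr S_N$ is invariant under $R\mapsto gRg^\sharp$, which changes $X$ into $gXg^\star$. For $q=1$, the average of the density over $g$ is proportional to $(\det X)^\nu\phi_0(X)$, and $\phi_0$ is given by \eqref{GN}. It remains to multiply by the radial part of Lebesgue measure. This is $\prod_{i<j}|x_i-x_j|\,dx$ in (A), where $\nu=-1/2$, and $\prod_{i<j}(r_i-r_j)^2dr$ in (B), where $\nu=0$.
\end{proof}

For real gates, we have no elementary formula for the spherical function. We therefore embed the law of $R$ in a family whose normalization is explicit.

\begin{cor}\label{C2}
If $\Re u_i>0$ for all $i$, then, up to a factor independent of $u$,
\[
Z(u):=\int_{\|R\|<1}\Delta^u(X)(\det X)^{\nu-\theta/2}\,dR
=\prod_i\frac{\Gamma\big(u_i+\frac{\theta+1-d}2\big)}{\Gamma\big(u_i+\frac{\theta+1}2\big)}\prod_{i<j}\frac{\Gamma(u_i+u_j)}{\Gamma(u_i+u_j+\theta)} .
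\]
Let $\E_u$ denote integration against this weight divided by $Z(u)$. The Haar circuit corresponds to the point $u^0$ made of $n$ consecutive copies of $\theta(q-\frac12,q-\frac32,\dots,\frac12)$.
\end{cor}
\begin{proof}
Use Lemma \ref{L1} with $(n,q)$ replaced by $(N,1)$. The integrand becomes
\[
\prod_{i>j}\tau_{ij}^{\,u_i+u_j-1}\prod_i\tau_{ii}^{\,u_i+(\theta-1-d)/2}.
\]
The integral of $(1-|\gamma|^2)^{t-1}$ over the unit ball of $\mathbb R^m$ is $\pi^{m/2}\Gamma(t)/\Gamma(t+m/2)$, and we apply this with $m=2\theta$ and $m=d$. The last statement follows by comparing the exponents of $\Delta_i/\Delta_{i-1}$ with those in Theorem \ref{T1}.
\end{proof}

\section{Moments: contour integrals, asymptotic expansion and cumulants}
In this section, we turn Corollary \ref{C2} into moment formulas and study them for large $n$. Introduce
\[
B(z):=\prod_{i=1}^N\frac{z-u_i}{z+u_i},\quad F(z):=\frac{B(z+\theta)}{B(z)},\quad
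W(z):=\frac{(2z+\theta)(2z+\theta+1-d)}{2z(2z+\theta+1)},\quad H(z):=\frac{(z+1)(z+\theta)}{z(z+\theta+1)}.
\]
Let $\mathbf r=(r_1,\dots,r_L)$ be positive integers with sum $r$, and write $e_{\mathbf r}:=e_{r_1}\cdots e_{r_L}$. Split $\{1,\dots,r\}$ into consecutive intervals of lengths $r_1,\dots,r_L$, which we call colours. For $a<b$, set
\[
K_{ab}(z,w):=H(z+w)\,\frac{w-z}{w-z-\theta}\times
\begin{cases}1&\text{if $a$ and $b$ have the same colour},\\[2pt]
\dfrac{w-z+1-\theta}{w-z+1}&\text{otherwise}.\end{cases}
\]

\begin{pro}\label{P1}
Let $u\in(0,\infty)^N$. Let $\mathcal C_1,\dots,\mathcal C_r$ be positively oriented convex contours in $\{\Re z>0\}$. Assume that $\mathcal C_r$ surrounds the $u_i$, and that $\mathcal C_a$ surrounds $\mathcal C_b-\theta$ and $\mathcal C_b+1$ whenever $a<b$. Then
\begin{equation}\label{Nest}
\E_u[e_{\mathbf r}]=\frac1{r_1!\cdots r_L!}\oint_{\mathcal C_1}\cdots\oint_{\mathcal C_r}\prod_{a<b}K_{ab}(z_a,z_b)\prod_a\frac{W(z_a)F(z_a)\,dz_a}{2\pi i\theta}.
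\end{equation}
\end{pro}
\begin{proof}
By continuity, we may assume that $u_i-u_j\notin\mathbb Z$ for $i\neq j$. When a function $\Psi$ of the spectrum is integrated, $\Delta^u$ may be replaced by $\phi_u$. So \eqref{Pieri} gives
\begin{equation}\label{Rec}
\E_u[e_{r_L}\Psi]=\sum_{|I|=r_L}\ \prod_{i\in I,\,j\notin I}\frac{u_i-u_j+\theta}{u_i-u_j}\cdot\frac{Z(u+1_I)}{Z(u)}\,\E_{u+1_I}[\Psi].
\end{equation}
We check that the integral obeys the same recursion. Integrate the variables of the last colour, starting with $z_r$. The poles created by outer variables lie outside the current contour. Once the residue at $u_i$ has been taken, the kernel removes the factor $(z-u_i+\theta)/(z-u_i)$ from $F(z)$ for the remaining variables of that colour. We thus get a sum over sets $I$ of size $r_L$ and over their orderings.

The factors which involve differences give the product in \eqref{Rec} times
\[
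\sum_{\text{orderings of }I}\ \prod_{i\text{ before }j}\frac{u_i-u_j+\theta}{u_i-u_j}=r_L! .
\]
Indeed, this sum is symmetric, hence has no poles, and it tends to $r_L!$ at infinity. The other factors give
\[
\prod_{i\in I}\frac{2u_i+\theta+1-d}{2u_i+\theta+1}\prod_{i\in I,\,j\notin I}\frac{u_i+u_j}{u_i+u_j+\theta}\prod_{\substack{i,j\in I\\ i<j}}\frac{(u_i+u_j)(u_i+u_j+1)}{(u_i+u_j+\theta)(u_i+u_j+\theta+1)}=\frac{Z(u+1_I)}{Z(u)}.
\]
Finally, for a variable $z$ of another colour, multiplying $F(z)$ by $K_{ab}(z,u_i)$ replaces $u_i$ by $u_i+1$ in $F$. Induction on $L$ concludes the proof.
\end{proof}

From now on, $\E=\E_{u^0}$ and
\[
\ell:=q\theta\sqrt n,\qquad \eps:=1/\ell .
\]
At $u=u^0$, the product defining $F$ telescopes:
\begin{equation}\label{F0}
F(z)=\Big(1-\frac{q^2\theta^2}{(z+\theta/2)^2}\Big)^{-n}.
\end{equation}
Thus $F(\ell y)\to e^{1/y^2}$. However, for large $r$ there is no room for the nested contours between the imaginary axis and $u^0$. We show that this obstruction has an exponentially small effect. Define the nested sectors
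\[
D_a:=\Big\{y,\ |\arg y|\leq\frac65-\frac a{5r},\ |y|\leq3-\frac ar\Big\},\qquad1\leq a\leq r .
\]

\begin{pro}\label{P2}
There are numbers $\mathsf a_j(\mathbf r)$, independent of $n$, such that
\[
\Big|\eps^r\,\E[e_{\mathbf r}]-\sum_{j=0}^{M-1}\mathsf a_j(\mathbf r)\eps^j\Big|\leq(CM^3\eps)^M
\qquad\text{whenever } r\leq M\text{ and }CM^{10}\eps\leq1 .
\]
The constant $C$ does not depend on $\mathbf r$ or $M$. The expansion is obtained by inserting \eqref{F0} and $z_a=y_a/\eps$ in \eqref{Nest}, expanding formally in $\eps$, and integrating term by term over $y_a\in\partial D_a$.
\end{pro}
\begin{proof}
Take $\mathcal C_a:=2a+\ell\,\partial D_a$. Since $\ell\geq Cr^{10}$, the curves $\mathcal C_b-\theta$ and $\mathcal C_b+1$ lie inside $\mathcal C_a$ for $a<b$, at distance at least $c$ from it. So \eqref{Nest} holds with these contours for $u=u^0+t(1,\dots,1)$ and $t\in[2r,2r+1]$.

\emph{Step 1: continuation to $t=0$.} We deform the contours in the order $b=1,\dots,r$. At stage $b$, the variables $z_1,\dots,z_{b-1}$ are fixed and the later ones are still on their original contours. Let $h_b$ be the smallest number in
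\[
[\,100r(r+1-b),\ 100r(r+1-b)+2r\,]
\]
at distance at least one from all the $|\Im z_a|$, $a<b$. Note that $h_1>h_2>\cdots$. Consider the arc of $\mathcal C_b$ which passes through its apex and joins the heights $h_b$ and $-h_b$. Push it to the left, onto the path made of the vertical segment
\[
\Re z=\frac b{rn},\qquad|\Im z|\leq h_b,
\]
and two horizontal segments. Since $z_b$ moves outward, it meets no pole of $F$ and no pole created by a later variable. It meets no pole of $W$ or $H$ either, since it stays in the right half-plane.

We claim that the earlier variables which lie near the origin with $|\Im z_a|<h_b$ form \emph{strings}
\[
z,\ z+\theta,\ \dots,\ z+(m-1)\theta\qquad(m\geq1),
\]
whose indices increase and whose base $z$ is on its vertical segment. Assume this at stage $b$. In a string, the members whose colour differs from that of $b$ form an initial segment, of length $m'$ say. Apart from $H$, the product of the $K_{ab}(z_a,w)$ over the string telescopes to
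\begin{equation}\label{Tel}
\frac{w-z}{w-z-m\theta}\cdot\frac{w-z+1-m'\theta}{w-z+1}.
\end{equation}
The pole $z-1$ lies in the left half-plane. So the only poles crossed are the points $z+m\theta$. They are simple, since different bases have different real parts modulo $\theta$. Either $z_b$ remains on its new contour, or it is attached to the top of a string. As the heights decrease, the claim holds at stage $b+1$.

We obtain at most $r!$ integrals, whose domains do not depend on $t$. The product of $F$ over a string is $B(z+m\theta)/B(z)$. Therefore $1/B$ is evaluated only on the new contours, which avoid $[\theta/2,\,2r+1+q]$. Every integral is thus analytic in $t$ near $[0,2r+1]$. So is $\E_u[e_{\mathbf r}]$, and we may set $t=0$.

\emph{Step 2: the neighbourhood of the origin is negligible.} Let $z$ be the base of a string. We have $\Re z\leq1/n$ and $|z|\leq Cr^2$. From
\[
|B(w)|^2=\prod_i\Big(1-\frac{4u_i\Re w}{|w+u_i|^2}\Big),
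\]
we get $|1/B(z)|\leq C$ and $|B(z+m\theta)|\leq e^{-cn/r^4}$. On the horizontal segments and on the remaining parts of the rays, $0.9\leq|\arg(z+\theta/2)|\leq\pi/2$. There, \eqref{F0} gives $|F(z)|\leq e^{-cn/|z|^2}$. On the circular arcs, $|F|\leq C$.

Write the other factors in the form \eqref{Tel} along strings. All their denominators then have modulus at least $c/(rn)$. This follows from the nesting on the undeformed parts, from the choice of $h_b$ on the horizontal segments and for pairs separated by the height $h_b$, and from the real parts otherwise. These factors, the lengths of the contours and the number of terms contribute at most $n^{Cr^2}$. Hence the part where some variable is $O(\sqrt\ell)$ is bounded by $n^{Cr^2}e^{-c\ell}\leq e^{-c\ell/2}$. Up to this error, we are left with \eqref{Nest} at $u^0$, restricted to
\[
z_a=2a+y_a/\eps,\qquad y_a\in\partial D_a,\qquad \delta:=\min_a|y_a|\geq\sqrt\eps .
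\]

\emph{Step 3: expansion.} Fix the $y_a\in\partial D_a\setminus\{0\}$ and let $\eps$ be complex, with $n=(q\theta\eps)^{-2}$. We have $|y_a\pm y_b|\geq c\delta/r$ for $a\neq b$. So the integrand is analytic in the disc $|\eps|\leq c\delta/r^2$, where
\[
\log F(z_a)=y_a^{-2}\big(1+O(r|\eps|/\delta)\big),\qquad W(z_a)=O(1),\qquad K_{ab}=1+O(1/r).
\]
Since $\Re(y^{-2})\leq-c|y|^{-2}$ on the rays, the integrand is bounded on this disc by $C^re^{-c/\delta^2}$. By Cauchy's estimates, its $j$-th Taylor coefficient is at most $(Cr^2/\delta)^jC^re^{-c/\delta^2}$, and is therefore integrable. For $\delta\geq\sqrt\eps$, the remainder of order $M$ is at most
\[
2(Cr^2\eps/\delta)^MC^re^{-c/\delta^2}\leq(CM^3\eps)^M .
\]
Extending the integrals of the first $M$ terms to $\delta<\sqrt\eps$ costs $C^re^{-c/\eps}$. This error and that of Step 2 are at most $(CM\eps)^M$. Finally, the shifts by $2a$ only add total derivatives to the coefficients, and these integrate to zero.
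\end{proof}

For complex gates, the first two moments have simpler formulas, which also allow non-integer exponents.

\begin{lem}\label{L2}
Let $\theta=1$. Locally uniformly for $k,l$ in the open sector $\{|\arg|<1/10\}$,
\[
\E[p_k]-\frac{q\sqrt n}{\sqrt{\pi k}}\longrightarrow\frac{1-d}4,\qquad
\E[p_kp_l]-\E[p_k]\E[p_l]\longrightarrow\frac{\sqrt{kl}}{\pi(k+l)} .
\]
\end{lem}
\begin{proof}
Multiplying $\det(x_j^{u_i})$ by $p_k$ amounts to summing over $i$ the shifts $u_i\mapsto u_i+k$. Moreover,
\[
Z(u)\prod_{i<j}(u_i-u_j)=\prod_i\chi(u_i)\prod_{i<j}\frac{u_i-u_j}{u_i+u_j},\qquad\chi(z):=\frac{\Gamma(z+1-d/2)}{\Gamma(z+1)}.
\]
The $i$-th shift multiplies this expression by the residue at $u_i$ of
\[
\Phi_k(z):=\frac{2z+k}{2kz}\,\frac{\chi(z+k)}{\chi(z)}\,\frac{B(z+k)}{B(z)} .
\]
By \eqref{GN}, we get $\E_u[p_k]=\oint\Phi_k(z)\,dz/(2\pi i)$. Applying two shifts gives
\[
\E_u[p_kp_l]=\oint_{\mathcal C_1}\oint_{\mathcal C_2}\Phi_k(z)\Phi_l(w)
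\Big(1+\frac{kl}{(w-z-k)(w-z+l)}\Big)\Big(1+\frac{kl}{(z+w)(z+w+k+l)}\Big)\frac{dw\,dz}{(2\pi i)^2}.
\]
Here the contours lie in the right half-plane, $\mathcal C_2$ surrounds the $u_i$, and $\mathcal C_1$ surrounds $\mathcal C_2$, $\mathcal C_2-k$ and $\mathcal C_2+l$. At $u=u^0$, we have $2\sum u_i=\ell^2$. So, for large $|z|$ in the right half-plane,
\begin{equation}\label{Phi}
k\Phi_k(z)=\Big(1+\frac{k(1-d)}{2z}+O(|z|^{-2})\Big)\exp\Big(\frac{k\ell^2}{z(z+k)}+O(n|z|^{-4})\Big).
\end{equation}

Let $T$ be a large constant, depending on the compact set where $k,l$ vary. Take $\mathcal C_a=Ta+\ell\,\partial D_a$ with $r=2$, and $t\in[2T,2T+1]$. Repeat Step 1 with $h_1=300T$, and with $h_2\in[100T,200T]$ at distance at least one from $|\Im(z+k)|$ and $|\Im(z-l)|$. If $z+k$ or $z-l$ is near the origin and below the height $h_2$, then $z$ is on its vertical segment, so that $\Re(z-l)<0$. Hence only the pole $w=z+k$ can be crossed, and there the factors $B$ combine into $B(z+k+l)/B(z)$. The estimates of Step 2 now apply, with \eqref{Phi} in place of \eqref{F0}.

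On the remaining parts of the contours, \eqref{Phi} and dominated convergence give
\begin{gather*}
\E[p_k]=\oint_{\partial D_1}e^{k/y^2}\Big(\frac\ell k+\frac{1-d}{2y}\Big)\frac{dy}{2\pi i}+o(1),\\
\E[p_kp_l]-\E[p_k]\E[p_l]\to\oint_{\partial D_1}\oint_{\partial D_2}e^{k/y_1^2+l/y_2^2}\sum_\pm\frac1{(y_1\pm y_2)^2}\,\frac{dy_2\,dy_1}{(2\pi i)^2}.
\end{gather*}
In the first line, we dropped a multiple of the derivative of $e^{k/y^2}$. The substitution $\zeta=1/y$ preserves both forms $dy_1dy_2/(y_1\pm y_2)^2$, and the contours can then be moved to distinct vertical lines in $\{\Re\zeta>0\}$. For $\Re\zeta>0$, we use
\[
\frac1\zeta=\int_0^\infty e^{-t\zeta}dt,\qquad\frac1{\zeta^2}=\int_0^\infty te^{-t\zeta}dt,\qquad
\int_{c-i\infty}^{c+i\infty}e^{k\zeta^2\pm t\zeta}\frac{d\zeta}{2\pi i}=\frac{e^{-t^2/4k}}{2\sqrt{\pi k}} .
\]
The integrals of $e^{k/y^2}$ and $e^{k/y^2}/y$ are then $\sqrt{k/\pi}$ and $1/2$. Each sign in the double integral contributes $\sqrt{kl}/(2\pi(k+l))$.
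\end{proof}

We now show that the leading term of each cumulant depends on the class only through a factor $1/\theta$. This transfers the constants of Lemma \ref{L2} to real gates.

\begin{pro}\label{P3}
In all five classes, and for positive integers $k,l$, the difference $\E[p_k]-q\sqrt{n/(\pi k)}$ has a finite limit, and
\[
\Cov(p_k,p_l)\longrightarrow\frac{\sqrt{kl}}{\pi\theta(k+l)} .
\]
All joint cumulants of order at least three of $p_1,p_2,\dots$ tend to zero.
\end{pro}
\begin{proof}
Consider the formal series
\[
\mathcal G:=\E\Big[\prod_{j=1}^L\det(1+\omega_jX)\Big]=\sum_{r_1,\dots,r_L\geq0}\omega_1^{r_1}\cdots\omega_L^{r_L}\,\E[e_{r_1}\cdots e_{r_L}],
\]
and replace each coefficient by its expansion from Proposition \ref{P2}. Write $K_{ab}=1+(K_{ab}-1)$ and expand the product as a sum over graphs on $\{1,\dots,r\}$. The integral attached to a graph is the product of the integrals attached to its components. By Cauchy's theorem, each of these depends on the sectors only through their nesting order. The exponential formula thus shows that $\log\mathcal G$ is the same sum restricted to connected graphs.

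To leading order in $\eps$, the weights of a vertex, of an edge inside a colour, and of an edge between two colours are respectively
\[
\frac{e^{1/y_a^2}}{\theta\eps}\frac{dy_a}{2\pi i},\qquad\frac{\theta\eps}{y_b-y_a},\qquad\theta\eps^2\Big(\frac1{(y_a-y_b)^2}+\frac1{(y_a+y_b)^2}\Big).
\]
Let all $r_j\geq1$. A connected graph has at least $r-1$ edges, and at least $L-1$ edges between different colours. So its weight is $O(\eps^{L-2})$. This order is reached only by trees, for which the power of $\theta$ is $\theta^{-1}$. The coefficient of $\omega_1^{r_1}\cdots\omega_L^{r_L}$ in $\log\mathcal G$ is therefore
\begin{equation}\label{Lead}
\theta^{-1}\eps^{L-2}\big(c_{\mathbf r}+O(\eps)\big),
\end{equation}
where $c_{\mathbf r}$ depends neither on the class nor on $q$.

On the other hand, $\log\det(1+\omega X)=-\sum_k(-\omega)^kp_k/k$. So the same coefficient equals $(-1)^{r-L}/(r_1\cdots r_L)$ times the joint cumulant of $p_{r_1},\dots,p_{r_L}$, plus a fixed linear combination of cumulants of order greater than $L$ and of total degree $r$. By descending induction on $L\leq r$, this joint cumulant also has the form \eqref{Lead}. For $L\geq3$, it tends to zero. For $L=1,2$, its constant is read from Lemma \ref{L2}. Finally, $\E[p_k]$ has an expansion in integer powers of $\eps$, so the limit in the statement exists.
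\end{proof}

\section{Consequences}
Proposition \ref{P3} gives Gaussian fluctuations for polynomial statistics. We extend them first to smooth functions, then to finite chains, and apply them to entropies. Set
\[
\widehat f(t):=\int_{\mathbb R}f(e^{-\xi^2})\cos(t\xi)\,d\xi,\qquad
\overline S_n(f):=S_n(f)-\frac{q\sqrt n}\pi\,\widehat f(0),\qquad
\mathfrak v(f):=\frac1{2\pi^2\theta}\int_0^\infty t\,\widehat f(t)^2dt .
\]
For $f(x)=x^k$, we have $\widehat f(t)=\sqrt{\pi/k}\,e^{-t^2/4k}$. So the centering and the bilinear form associated with $\mathfrak v$ agree with Proposition \ref{P3}. By Plancherel's theorem,
\begin{equation}\label{Sob}
\mathfrak v(f)\leq C\|f(e^{-\xi^2})\|^2_{H^1(\mathbb R)},
\end{equation}
and the right-hand side is at most $C\|f\|_{C^1[0,1]}^2$ when $f(0)=0$.

\begin{lem}\label{L3}
Let $h_k(x):=xT_{k-1}(2x-1)$, where $T_{k-1}$ is the Chebyshev polynomial of the first kind. Then $\|\overline S_n(h_k)\|_{L^2}\leq Ck^{12}$ for all $n,k\geq1$.
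\end{lem}
\begin{proof}
We have $|h_k(x)|\leq x$ on $[0,1]$, and $\eps^2\E[p_1^2]\leq C$ by Proposition \ref{P3}. Hence
\begin{equation}\label{Apr}
\|\eps S_n(h_k)\|_{L^2}\leq C,\qquad|\widehat{h_k}(0)|\leq C .
\end{equation}
This proves the lemma when $\eps>\eps_0:=1/(C_0k^{10})$, where $C_0$ is a large constant.

Assume $\eps\leq\eps_0$. The absolute values of the coefficients of $h_k$ sum to at most $6^k$. By Newton's identities, $S_n(h_k)$ and its square are thus linear combinations of the $e_{\mathbf r}$ with $r\leq2k$, whose coefficients have absolute sum at most $C^k$. Proposition \ref{P2} with $M=8k$ yields Laurent polynomials $Q_1,Q_2$, of degree at most $8k$ and independent of $n$, such that
\[
\big|\eps^j\,\E[S_n(h_k)^j]-Q_j(\eps)\big|\leq C^k\eps^{-2k}(Ck^3\eps)^{8k}\leq\eps^2,\qquad j=1,2 .
\]
By \eqref{Apr}, $|Q_j|\leq C$ at those points $1/(q\theta\sqrt n)$ which lie in $[0,\eps_0]$. In particular, $Q_j$ has no negative powers. The gaps between these points are $O(\eps_0^3)$. Markov's inequality on $[0,\eps_0]$ reads $\|Q_j'\|_\infty\leq2(8k)^2\|Q_j\|_\infty/\eps_0$, so that
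\[
\|Q_j\|_\infty\leq C+Ck^2\eps_0^2\|Q_j\|_\infty .
\]
For $C_0$ large, we get $\|Q_j\|_\infty\leq C$, and then $\|Q_j'\|_\infty\leq Ck^{12}$ and $\|Q_j''\|_\infty\leq Ck^{24}$.

By Proposition \ref{P3}, $Q_1(0)/\eps$ is the centering of $\overline S_n(h_k)$. Hence $|\E[\overline S_n(h_k)]|\leq Ck^{12}$. Next,
\[
\big|\eps^2\Var S_n(h_k)-(Q_2-Q_1^2)(\eps)\big|\leq C\eps^2 .
\]
For fixed $k$, the variance is bounded in $n$, so $Q_2-Q_1^2$ vanishes to second order at $0$. Taylor's formula gives $\Var S_n(h_k)\leq Ck^{24}$.
\end{proof}

\begin{teo}\label{T2}
Consider any of the five classes, with $q$ fixed. Let $f\in C^{15}[0,1]$ be real with $f(0)=0$. If $\F=\mathbb C$, one may add to $f$ any finite real linear combination of the functions $x^k(\log x)^j$, with $k>0$ real and $j\geq0$ an integer. Then there is a number $\mathfrak m(f)$ such that, as $n\to\infty$,
\[
\sum_{i=1}^{nq}f(x_i)-\frac{q\sqrt n}\pi\int_{\mathbb R}f(e^{-\xi^2})\,d\xi\ \Longrightarrow\ \mathcal N\big(\mathfrak m(f),\mathfrak v(f)\big),
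\]
with convergence of the mean and of the variance. If $\F=\mathbb C$, then $\mathfrak m(f)=(1-d)f(1)/4$.
\end{teo}
\begin{proof}
For polynomials, this follows from Proposition \ref{P3} and Lemma \ref{L2}. If $f\in C^{15}[0,1]$ and $f(0)=0$, then $f(x)/x$ is of class $C^{14}$. Its Chebyshev expansion gives $f=\sum_kc_kh_k$ with $c_k=O(k^{-14})$. By Lemma \ref{L3}, the series $\sum_kc_k\overline S_n(h_k)$ converges in $L^2$ uniformly in $n$. So the means $\mathfrak m$ of the partial sums converge. The partial sums also converge to $f$ in $C^1$, so their variances $\mathfrak v$ converge to $\mathfrak v(f)$ by \eqref{Sob}. The theorem follows for $f$.

Now let $\F=\mathbb C$, and let $\mathcal E$ be the span of the functions $x^k(\log x)^j$. The limits in Lemma \ref{L2} are locally uniform limits of analytic functions, so we may differentiate them in $k$ and $l$. This gives the stated limits of the mean and the variance on $\mathcal E$.

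Let $f_0\in\mathcal E$. Cut it off smoothly near $0$ and approximate the result in $C^1$. By \eqref{Sob}, we find polynomials $h$ with $h(0)=0$ and $\mathfrak v(f_0-h)$ arbitrarily small. For $f$ as in the first paragraph, write $f+f_0=(f+h)+(f_0-h)$. The theorem holds for $f+h$. As $f_0-h\in\mathcal E$, the mean of $\overline S_n(f_0-h)$ has the stated limit, and its limiting variance is arbitrarily small. This proves the theorem for $f+f_0$.
\end{proof}

Note that $\mathfrak v(f)$ depends on the class only through the field, and does not depend on $q$.

We turn to finite chains. Restrict the circuit to an interval of $\mathbb Z$ containing $[-2\Lambda,2\Lambda]$. A gate or a block of $\Sigma$ which is cut by an end of the interval is replaced by an on-site unitary, independent of the other gates. We mark the resulting objects with a prime.

\begin{pro}\label{P4}
If $\Lambda/\sqrt{n\log n}\to\infty$ and $f$ is as in Theorem \ref{T2}, then $S'_n(f)-S_n(f)\to0$ in $L^2$.
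\end{pro}
\begin{proof}
Let $e$ be a unit vector supported on one site. By the invariance of the gates, $j\mapsto\E\|(L_t\cdots L_1e)_j\|^2$ is the law of a walk which moves, at each layer, to a uniformly chosen end of its current bond (see also \cite{SIW}, Theorem 3.1). Away from the ends of the chain, its successive bonds form a simple random walk. So, in both circuits, the probability that it crosses a given interior interval of length $\Lambda-3$ before time $n$ is at most $Cne^{-c\Lambda^2/n}$.

The $x_i$ are the squared singular values of $PV_n(1-P)$. Write this operator as
\[
\sum_jPU_n\sigma_jU_n^\sharp(1-P),
\]
where $\sigma_j$ is the block of $\Sigma$ on the bond $j$, and do the same for the finite chain. Only $O(n)$ terms are nonzero. If $|j|>\Lambda$, one of the two factors $U_n$ has to carry the bond $j$ across the cut. The expected norm of such a term is thus at most $n^Ce^{-c\Lambda^2/n}$ in both circuits. If $|j|\leq\Lambda$, extend the primed layers by the identity and use
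\[
U_n-U'_n=\sum_tL'_n\cdots L'_{t+1}(L_t-L'_t)L_{t-1}\cdots L_1 .
\]
Since $L_t-L_t'$ vanishes on the sites in $[1-2\Lambda,2\Lambda-1]$, the difference of the two $j$-th terms obeys the same bound.

Hence $\E\|P(V_n-V'_n)(1-P)\|$ decays faster than any power of $n$. Both operators have rank $O(n)$, their singular values differ by at most this norm, and $f$ is H\"older continuous with $f(0)=0$. The result follows.
\end{proof}

\begin{cor}\label{C3}
Let $\alpha\in(0,\infty)$ in models {\rm(A)} and {\rm(B)}, and let $\alpha\geq2$ be an integer in model {\rm(C)}. Then Theorem \ref{T2} applies to the entropy $S_n(f_\alpha)$, on the infinite chain and on the finite chains of Proposition \ref{P4}. For $\alpha=2$, it gives \eqref{Opt} in model {\rm(A)}. In models {\rm(B)} and {\rm(C)},
\[
S_n(f_2)-\Li_{3/2}(1/2)\sqrt{n/\pi}
\]
is asymptotically Gaussian. In {\rm(B)}, the limit is centered with variance $\frac1\pi\int_0^{1/2}\Li_{1/2}(v)^2\frac{dv}v$. In {\rm(C)}, the variance is half this number.
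\end{cor}
\begin{proof}
Each $f_\alpha$ is smooth on $(0,1]$. In (B) and (C), smoothness at $x=1$ comes from the evenness in $v$. Near $0$, if $\alpha\neq1$, then $f_\alpha$ is a convergent power series in $x$ and $x^\alpha$ without constant term. If $\alpha=1$, it has the form $g_1(x)+g_2(x)\log x$, where $g_1,g_2$ are analytic and vanish at $0$. Subtracting finitely many terms leaves a function of class $C^{15}$. For an integer $\alpha\geq2$, $f_\alpha$ is itself smooth on $[0,1]$.

For $f(x)=\log(1+\omega x)$ with $|\omega|<1$, summing the power series gives
\[
\frac{\widehat f(0)}\pi=-\frac{\Li_{3/2}(-\omega)}{\sqrt\pi},\qquad
\mathfrak v(f)=\frac1{\pi\theta}\sum_{k,l\geq1}\frac{(-\omega)^{k+l}}{\sqrt{kl}\,(k+l)}=\frac1{\pi\theta}\int_0^\omega\Li_{1/2}(-v)^2\frac{dv}v .
\]
The closed forms extend to all $\omega>-1$ by analyticity. It remains to note that $f_2(x)$ equals $\frac12\log(1+x\sinh^22s)$, $-\log(1-x/2)$ and $-\frac12\log(1-x/2)$ in the three models.
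\end{proof}

One step of the circuit in \cite{SIW} consists of two layers. At depth $D$ in that convention, $n$ is $2D$ or $2D-1$ according to the parity of the cut, and \eqref{Opt} holds with $\sqrt{2D}$ in place of $\sqrt n$.

\section{Behavior at the bottom of the spectrum}
In model (A), Corollary \ref{C1} also determines the local statistics, which are those of a real Wishart matrix. For instance, Johnstone's theorem (\cite{Joh}) shows that, on the infinite chain,
\[
\frac{-\log\min_ix_i-4n}{2^{4/3}n^{1/3}}
\]
converges to the Tracy--Widom law of the orthogonal ensemble. So the exponent $1/3$ is present in the smallest eigenvalue, although the entropies do not feel it.

The small eigenvalues are also the reason for the restriction on $\alpha$ in model (C). The von Neumann entropy has a singularity of type $x\log x$ at the origin, which is too strong for Lemma \ref{L3}, and Lemma \ref{L2} relies on \eqref{GN}. We expect Corollary \ref{C3} to hold for every $\alpha>0$ for matchgates, but we have not proved it. Nor have we computed $\mathfrak m(f)$ for real gates. Finally, our arguments do not cover gates which are not Haar distributed, or depths comparable to the square of the length of the chain.

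\begin{thebibliography}{99}
\bibitem{BR} J. Baik, E. M. Rains. Algebraic aspects of increasing subsequences. \emph{Duke Math. J.} 109 (2001).
\bibitem{BBC} G. Barraquand, A. Borodin, I. Corwin. Half-space Macdonald processes. \emph{Forum Math. Pi} 8 (2020).
\bibitem{BCa} G. Barraquand, F. Casini. Convergence of the KMP model to the KPZ equation. arXiv:2507.19222.
\bibitem{Bee} C. W. J. Beenakker. Random-matrix theory of quantum transport. \emph{Rev. Mod. Phys.} 69 (1997); arXiv:cond-mat/9612179.
\bibitem{BPS} D. Bernard, L. Piroli, S. Scopa. Domain-wall melting in all-to-all QSSEP from random-matrix theory. arXiv:2604.28151.
\bibitem{BHK} E. Bianchi, L. Hackl, M. Kieburg. Page curve for fermionic Gaussian states. \emph{Phys. Rev. B} 103 (2021).
\bibitem{BC} A. Borodin, I. Corwin. Macdonald processes. \emph{Probab. Theory Related Fields} 158 (2014).
\bibitem{BG} A. Borodin, V. Gorin. General $\beta$-Jacobi corners process and the Gaussian free field. \emph{Comm. Pure Appl. Math.} 68 (2015).
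\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.
\bibitem{Col} B. Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. \emph{Probab. Theory Related Fields} 133 (2005).
\bibitem{Con} T. Constantinescu. \emph{Schur Parameters, Factorization and Dilation Problems}. Birkh\"auser, 1996.
\bibitem{Dem} N. Demni. Free Jacobi process. \emph{J. Theoret. Probab.} 21 (2008).
\bibitem{DH} N. Demni, T. Hamdi. Inverse of the flow and moments of the free Jacobi process associated with a single projection. arXiv:1611.00233.
\bibitem{DHH} N. Demni, T. Hamdi, T. Hmidi. Spectral distribution of the free Jacobi process. \emph{Indiana Univ. Math. J.} 61 (2012).
\bibitem{DG} B. Derrida, A. Gerschenfeld. Current fluctuations in one dimensional diffusive systems with a step initial density profile. \emph{J. Stat. Phys.} 137 (2009).
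\bibitem{FW} W. FitzGerald, J. Warren. Point-to-line last passage percolation and the invariant measure of a system of reflecting Brownian motions. \emph{Probab. Theory Related Fields} 178 (2020).
\bibitem{For} P. J. Forrester. \emph{Log-Gases and Random Matrices}. Princeton University Press, 2010.
\bibitem{GN} I. M. Gelfand, M. A. Naimark. \emph{Unit\"are Darstellungen der klassischen Gruppen}. Akademie-Verlag, 1957.
\bibitem{Ham} T. Hamdi. Spectral distribution of the free Jacobi process, revisited. \emph{Anal. PDE} 11 (2018).
\bibitem{Joh} I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29 (2001).
\bibitem{Mac} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Second edition, Oxford University Press, 1995.
\bibitem{MPV} M. Magee, D. Puder, R. van Handel. Strong convergence of uniformly random permutation representations of surface groups. Preprint, 2025.
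\bibitem{McC} E. McCulloch. Typicality of entanglement growth and transport fluctuations in quantum symmetric exclusion processes. arXiv:2610.36048.
\bibitem{NRVH} A. Nahum, J. Ruhman, S. Vijay, J. Haah. Quantum entanglement growth under random unitary dynamics. \emph{Phys. Rev. X} 7 (2017).
\bibitem{Ner} Yu. A. Neretin. Hua-type integrals over unitary groups and over projective limits of unitary groups. \emph{Duke Math. J.} 114 (2002).
\bibitem{Pes} I. Peschel. Calculation of reduced density matrices from correlation functions. \emph{J. Phys. A} 36 (2003).
\bibitem{Ser} A. Serafini. \emph{Quantum Continuous Variables}. CRC Press, 2017.
\bibitem{SIW} L. Shou, J. T. Iosue, Y.-X. Wang, V. Galitski, A. V. Gorshkov. Depth dependence of entanglement and circuit complexity in random linear optical networks. arXiv:2604.14277.
\bibitem{SBN} T. Swann, D. Bernard, A. Nahum. Spacetime picture for entanglement generation in noisy fermion chains. arXiv:2302.12212.
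\end{thebibliography}

\end{document}
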